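# Descent Modified Conjugate Gradient Methods Can Need Exponentially Many Iterations in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** The descent modified Fletcher–Reeves, conjugate descent and Dai–Yuan methods of Yahaya, Arzuka and Isyaku were designed to keep the sufficient descent property of steepest descent. On strongly convex problems, the rate of steepest descent does not depend on the number $m$ of objectives. We ask whether the same is true of these methods, and show that it is not.

Let $m\ge2$ objectives be strongly convex with Lipschitz gradients and condition number at most $\kappa$, where $\kappa>1$, and let the line search be exact. The worst-case number of iterations needed to reach relative criticality $\varepsilon$ is at most $(\kappa/\varepsilon^2)^{m\theta-1}$, where $\theta=\kappa\min\{\kappa,2\}$. For each $\omega>1$ it is at least $(c/\varepsilon)^{2(m-1)/\omega}-1$, where $c>0$ depends only on $\kappa$ and $\omega$. The exponent of $1/\varepsilon$ therefore tends to $2(m-1)$ as $\kappa\downarrow1$, although one iteration suffices when $\kappa=1$. At a fixed small accuracy, the worst case is exponential in $m$, already in dimension $O(m)$. These bounds also apply to the unmodified methods. With a larger $\theta$, the upper bound holds under the strong Wolfe conditions for the modified conjugate descent method, and for the other two under a safeguard.

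**MSC:** 90C29; 90C52; 90C60; 90C25

**Keywords:** Conjugate gradient method; vector optimization; worst-case complexity; many objectives

## 1. Introduction

Conjugate gradient (CG) methods were carried over to vector optimization by Lucambio Pérez and Prudente [6], and many variants have appeared since. Much is known about whether they converge. This paper concerns how fast they converge as the number of objectives grows.

We consider the problem

$$\text{Minimize}_Q\ F(z)=(f_1(z),\dots,f_m(z)),\qquad z\in\mathbb R^n, \tag{1.1}$$

with $Q=\mathbb R^m_+$ and continuously differentiable $f_j$. Define

$$\psi(z,d):=\max_{j}\langle\nabla f_j(z),d\rangle,\qquad u(z):=\operatorname*{argmin}_{d}\Big\{\psi(z,d)+\tfrac12\|d\|^2\Big\}.$$

The vector $u(z)$ is the steepest descent direction, and its norm measures how far $z$ is from being critical. We write $u_k=u(z_k)$ and $U_k=\|u_k\|^2$.

A CG method sets $z_{k+1}=z_k+\alpha_kd_k$, with $d_1=u_1$ and $d_k=u_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR), conjugate descent (CD) and Dai–Yuan (DY) parameters are

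$$\beta_k^{FR}=\frac{U_k}{U_{k-1}},\qquad \beta_k^{CD}=\frac{U_k}{-\psi(z_{k-1},d_{k-1})},\qquad \beta_k^{DY}=\frac{U_k}{\psi(z_k,d_{k-1})-\psi(z_{k-1},d_{k-1})}. \tag{1.2}$$

Following a scalar method of Zhang, Zhou and Li [13], Yahaya, Arzuka and Isyaku [12] replaced the direction by

$$d_k=\ell_ku_k+\beta_kd_{k-1},\qquad \ell_k=1+\beta_k\frac{\psi(z_k,d_{k-1})}{U_k}. \tag{1.3}$$

The resulting methods are called DFR, DCD and DDY. When $\ell_k,\beta_k\ge0$, they satisfy the sufficient descent condition $\psi(z_k,d_k)\le\psi(z_k,u_k)$.

The proofs of Theorems 3.4–3.6 in [12] proceed as in the scalar case. They argue that, while $\|u_k\|>\delta$,

$$\frac{\|d_k\|^2}{\psi^2(z_k,d_k)}\le\frac{Ck}{\delta^2}, \tag{1.4}$$

where $C$ depends only on the line search. The number of objectives does not appear in (1.4). It does not appear in the rate of steepest descent on strongly convex problems either [5, 10], nor in the lower bounds that Sampaio [9] obtains by lifting scalar problems.

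Recently, Lucambio Pérez and Prudente [7] proved that $\liminf\|u_k\|=0$ for the unscaled FR and DY methods under suitable Wolfe conditions. Their result is qualitative. Its proof gives an estimate like (1.4), but with a constant that is exponential in the total decrease of the vector $F$, and that decrease can grow with $m$. This suggests the following question.

> *If the conditioning of every objective is held fixed, does the cost of DFR, DCD and DDY depend on the number of objectives?*

We show that it does, and that $m$ enters the exponent of the rate. Let the objectives be strongly convex with Lipschitz gradients and condition number at most $\kappa$, where $\kappa>1$. Let the line search be exact, and put $\Gamma=\max_j\|\nabla f_j(z_1)\|$.

- Every run satisfies $\|u_k\|\le\sqrt\kappa\,\Gamma\,k^{-1/(2(m\theta-1))}$, where $\theta=\kappa\min\{\kappa,2\}$ (Theorem 3.4).
- For every $\omega>1$ and every $K$, some problem has $\|u_k\|\ge c\,\Gamma K^{-\omega/(2(m-1))}$ for all $k\le K$ (Theorem 4.1(a)).
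- A single problem in dimension $O(m)$ has $\|u_k\|\ge c\,\Gamma k^{-\omega/(m-1)}$ for all $k$ (Theorem 4.1(b)).

Here $c>0$ depends only on $\kappa$ and $\omega$. In particular, (1.4) cannot hold over finite horizons with a constant independent of $m$. We do not use the convergence theorems of [12].

The upper bound uses the idea of [7, Lemma 4.2], which controls $\langle u_k,d_{k-1}\rangle$ by the decrease of $F$. We combine it with the geometric mean of the objective gaps. The lower bound starts from the slow spirals of scalar CG with a bad initial direction, known from Crowder and Wolfe [2] and Powell [8]. It recovers the objectives by interpolation, as Das Gupta et al. [3] do in their study of scalar CG. The new mechanism is that the objectives take turns making the spiral slower.

Section 2 collects preliminaries. Section 3 proves the upper bound, and Section 4 constructs the worst-case problems. Section 5 contains closing remarks.

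## 2. Preliminaries

A point $z$ is *critical* if $\psi(z,d)\ge0$ for all $d$. A vector $d$ is a *descent direction* at $z$ if $\psi(z,d)<0$.

**Definition 2.1.** [6] Let $d$ be a descent direction at $z$. A step $\alpha>0$ is *exact* if $\psi(z+\alpha d,d)=0$. It satisfies the *strong Wolfe conditions*, with $0<\rho<\sigma<1$, if

$$f_j(z+\alpha d)\le f_j(z)+\rho\alpha\psi(z,d)\ \ \text{for all } j,\qquad |\psi(z+\alpha d,d)|\le\sigma|\psi(z,d)|. \tag{2.1}$$

**Lemma 2.2.** [4, 6] *The function $\psi(z,\cdot)$ is sublinear. The vector $-u(z)$ is the element of least norm in the convex hull of the $\nabla f_j(z)$, and $\psi(z,u(z))=-\|u(z)\|^2$. The point $z$ is critical if and only if $u(z)=0$.*

We also need a dimension-free extension result.

**Lemma 2.3.** *Let $S\subset\mathbb R^n$, $\xi:S\to\mathbb R$, $\zeta:S\to\mathbb R^n$ and $\vartheta>0$. Suppose that each pair of points of $S$ can be labelled $y,z$ so that*

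$$\|\zeta(y)-\zeta(z)\|\le\vartheta\|y-z\|,\qquad |\xi(y)-\xi(z)-\langle\zeta(z),y-z\rangle|\le\vartheta\|y-z\|^2. \tag{2.2}$$

*Then $\xi$ extends to a function on $\mathbb R^n$ whose gradient is $7\vartheta$-Lipschitz and equals $\zeta$ on $S$.*

*Proof.* By Wells' theorem [11] (see also [1]), an extension with $L_0$-Lipschitz gradient exists if, for all $y,z\in S$,

$$\xi(y)-\xi(z)-\tfrac12\langle\zeta(y)+\zeta(z),y-z\rangle\le\frac{L_0}4\|y-z\|^2-\frac1{4L_0}\|\zeta(y)-\zeta(z)\|^2 .$$

By (2.2), the left side has modulus at most $\frac32\vartheta\|y-z\|^2$. Since $\frac32+\frac1{28}\le\frac74$, the choice $L_0=7\vartheta$ works. ∎

## 3. Convergence analysis

**Assumption 1.** We have $m\ge2$, and each $f_j$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^n$. In this section $\kappa=L/\mu$.

Under Assumption 1, critical points are Pareto optimal. Exact steps exist and are unique, because $\alpha\mapsto\psi(z+\alpha d,d)$ is continuous, strictly increasing and unbounded.

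Write $-u(z)=\sum_j\lambda_j\nabla f_j(z)$, with $\lambda$ in the unit simplex. Strong convexity of $\sum_j\lambda_jf_j$ and the descent lemma give, for all $y$ and $j$,

$$\sum_i\lambda_i\big(f_i(z)-f_i(y)\big)\le\frac{\|u(z)\|^2}{2\mu},\qquad f_j\Big(z+\frac{u(z)}L\Big)\le f_j(z)-\frac{\|u(z)\|^2}{2L}. \tag{3.1}$$

**Algorithm 1: Descent modified CG scheme**

**Step 0:** Choose $z_1$ and one of the parameters (1.2). Set $k=1$.

**Step 1:** Compute $u_k$. If $u_k=0$, stop.

**Step 2:** Set $d_1=u_1$, and $d_k=\max\{\ell_k,0\}\,u_k+\beta_kd_{k-1}$ for $k\ge2$.

**Step 3:** Choose $\alpha_k$, set $z_{k+1}=z_k+\alpha_kd_k$, increase $k$ and return to Step 1.

We treat two cases.

- **(E)** All steps are exact. Put $\theta=\kappa\min\{\kappa,2\}$.
- **(W)** All steps satisfy (2.1), and for DDY they also satisfy $\psi(z_{k+1},d_k)\ge0$. Put $\theta=8\kappa/(\rho(1-\sigma))$.

**Remark 3.1.** The positive part in Step 2 is our addition, since sublinearity yields sufficient descent only for a nonnegative coefficient. It matters only for DFR in case (W). In case (E) we have $\ell_k=1$, so the three methods are also the unmodified FR, CD and DY methods.

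**Lemma 3.2.** *In both cases there are positive multiples $w_k$ of $d_k$ such that $q_k:=-\psi(z_k,w_k)\ge1$ and*

$$w_1=\frac{u_1}{U_1},\qquad w_{k+1}=w_k+\gamma_k\frac{u_{k+1}}{U_{k+1}},\qquad 0\le\gamma_k\le3q_k. \tag{3.2}$$

*In case (E), $\gamma_k\le q_k$.*

*Proof.* We have $q_1=1$. Suppose that $q_k\ge1$, and write $\psi(z_{k+1},w_k)=-e_kq_k$, where $|e_k|\le\sigma$ in case (W) and $e_k=0$ in case (E). For DFR take $w_k=d_k/U_k$. Substituting (1.2) in Step 2 gives (3.2) with

$$\gamma_k^{DFR}=\max\{1-e_kq_k,0\},\qquad \gamma_k^{DCD}=(1-e_k)q_k,\qquad \gamma_k^{DDY}=(1-2e_k)q_k .$$

For DDY we have $e_k\le0$. The bounds on $\gamma_k$ follow, and sublinearity gives $q_{k+1}\ge e_kq_k+\gamma_k\ge1$. ∎

**Lemma 3.3.** *Let Assumption 1 hold. Put $W_k=\|w_k\|^2$, $\Delta_{j,k}=f_j(z_k)-f_j(z_{k+1})$ and $\pi_j=-\langle\nabla f_j(z_{k+1}),w_k\rangle$. In both cases, for every $j$,*

$$\max\{2\gamma_k\pi_j+\gamma_k^2,\ 1\}\le2\mu\theta\,W_k\,\Delta_{j,k}. \tag{3.3}$$

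*Proof.* We omit the index $k$ from $w,W,q,e,\gamma,\Delta_j$, and write $z_{k+1}=z_k+tw$. Then

$$(1-e)q=\psi(z_{k+1},w)-\psi(z_k,w)\le LtW,\qquad \Delta_j\ge t\pi_j+\tfrac\mu2t^2W .$$

In case (E), we have $\pi_j\ge0$ and $t\ge q/(LW)$. Hence $2q\pi_j+q^2\le2\kappa LW\Delta_j$. Moreover, $f_j$ decreases along the whole step, so the descent lemma at the point $z_k+qw/(LW)$ gives

$$\Delta_j\ge\frac{q^2}{2LW}. \tag{3.4}$$

Together with $\Delta_j\ge q\pi_j/(LW)$, this gives $2q\pi_j+q^2\le4LW\Delta_j$. Since $0\le\gamma\le q$ and $q\ge1$, (3.3) follows.

In case (W), we have $t\ge(1-\sigma)q/(LW)$ and $\Delta_j\ge\max\{t\pi_j,\rho tq\}$. Therefore

$$2\gamma\pi_j\le\frac{6LW\Delta_j}{1-\sigma},\qquad 1\le q^2\le\frac{LW\Delta_j}{\rho(1-\sigma)} .$$

Since $\gamma^2\le9q^2$, (3.3) follows again. ∎

**Theorem 3.4.** *Let Assumption 1 hold, and let $\{z_k\}$ be generated by Algorithm 1 in case (E) or (W). With $\Gamma=\max_j\|\nabla f_j(z_1)\|$, every iterate satisfies*

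$$\|u(z_k)\|\le\sqrt\kappa\;\Gamma\;k^{-\frac1{2(m\theta-1)}}. \tag{3.5}$$

*Proof.* Fix $K$ with $u_K\ne0$, and put $y=z_K+u_K/L$ and $\nu=m\theta-1$. For $k\le K$, define

$$g_{j,k}=f_j(z_k)-f_j(y),\qquad H_k=\frac{2\mu}{\Gamma^2}\Big(\prod_jg_{j,k}\Big)^{1/m}.$$

The gaps $g_{j,k}$ decrease in $k$. By (3.1) they are at least $U_K/(2L)$, and by strong convexity they are at most $\Gamma^2/(2\mu)$. Thus $H_1\le1$ and $H_K\ge U_K/(\kappa\Gamma^2)$.

Let $k<K$, and let $\lambda$ be the weights at $z_{k+1}$. Then $\langle u_{k+1},w_k\rangle=\sum_j\lambda_j\pi_j$. Using (3.2), (3.3), (3.1) and Bernoulli's inequality in turn, we obtain

$$\frac{W_{k+1}}{W_k}=1+\frac{\sum_j\lambda_j(2\gamma_k\pi_j+\gamma_k^2)}{U_{k+1}W_k}\le1+\theta\,\frac{\sum_j\lambda_j\Delta_{j,k}}{\sum_j\lambda_jg_{j,k+1}}\le\max_j\Big(\frac{g_{j,k}}{g_{j,k+1}}\Big)^{\theta}\le\Big(\frac{H_k}{H_{k+1}}\Big)^{m\theta}.$$

So $W_kH_k^{\nu+1}$ is nonincreasing. By (3.1), some $g_{j,1}$ is at most $U_1/(2\mu)$. As $\theta\ge1$, this gives $H_1^{m\theta}\le U_1/\Gamma^2$. Since $W_1=1/U_1$, we conclude that

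$$W_kH_k^{\nu+1}\le\Gamma^{-2}.$$

By (3.3), every gap decreases by at least $1/(2\mu\theta W_k)$ at step $k$. The geometric mean is superadditive, so it decreases by at least the same amount. Hence

$$H_k-H_{k+1}\ge\frac1{\theta\,\Gamma^2W_k}\ge\frac{H_k^{\nu+1}}\theta .$$

Convexity of $v\mapsto v^{-\nu}$ now gives $H_{k+1}^{-\nu}\ge H_k^{-\nu}+\nu/\theta\ge H_k^{-\nu}+1$. Therefore $H_K^{-\nu}\ge K$, which proves (3.5). ∎

**Remark 3.5.** For comparison, consider the merit function $V(z)=\sup_y\min_j(f_j(z)-f_j(y))$ used in [10]. By (3.1), it lies between $\|u(z)\|^2/(2L)$ and $\|u(z)\|^2/(2\mu)$. An exact steepest descent step lowers every objective, and hence $V$, by at least $U_k/(2L)$. So steepest descent satisfies

$$U_k\le\kappa(1-1/\kappa)^{k-1}\Gamma^2\qquad\text{for every } m.$$

If $\kappa=1$, then $f_j=\frac\mu2\|z-c_j\|^2+\text{const}$. In that case the first exact step of any of these methods lands in the convex hull of the $c_j$, which is the Pareto set.

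## 4. Worst-case problems

**Theorem 4.1.** *Let $\kappa>1$ and $\omega>1$. There is $c=c(\kappa,\omega)>0$ such that the following holds for every $m\ge2$, for DFR, DCD and DDY with exact line search.*

*(a) For every $K\ge1$, there are a problem satisfying Assumption 1 with $L/\mu\le\kappa$, in a dimension depending on $K$, and a starting point for which*

$$\|u(z_k)\|\ge c\,\Gamma\,K^{-\frac{\omega}{2(m-1)}}\qquad\text{for all } k\le K.$$

*(b) There are such a problem, in dimension $n\le m/c$, and a starting point for which*

$$\|u(z_k)\|\ge c\,\Gamma\,k^{-\frac{\omega}{m-1}}\qquad\text{for all } k\ge1.$$

The iterates will wind around a slowly shrinking torus. At the end of each step, all objectives but at most one are at their minimum on the search line. The remaining objective is still decreasing. It tilts $u_k$ forward, which lengthens $w_k$ and shortens all later steps. One objective can do this only for a bounded time at each scale, so the objectives take turns.

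We first prescribe the iterates and the gradients, and then obtain the objectives from Lemma 2.3.

### 4.1. The schedule

Fix $r\in(0,1/36)$ and $\delta\in(0,1/12]$ such that

$$\frac{1+36r}{1-36r}\le\kappa,\qquad \frac{(1+\delta)^2}{1-6\delta}\le\omega .$$

For $T$ large, there is a $C^2$ function $\chi:\mathbb R\to[0,1]$, supported in $[2,T]$, with $|\chi'|\le\delta$ and $\int\chi^2\ge(1-\delta)T$. Fix such $T$ and $\chi$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $r,\delta,T,\chi$. A number $A$, with $0<A\le\min\{\delta,r^2/32\}$, is taken small in terms of these data. The constants $c_0$ and $c$ may also depend on $A$. No constant depends on $m$, or on the numbers $P$ and $N$ introduced below.

Put

$$\eta_*=\frac A{(1-6\delta)(m-1)},\qquad B=m\eta_*\frac{\int\chi^2}{\int\chi}.$$

Then $\eta_*\le2A$ and $(1-\delta)m\eta_*\le B\le4A$.

Let $P\in\{0,1,\dots,\infty\}$ be a number of *rounds*, each of duration $mT$. The turns of objective $j$ are described by

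$$\chi_j(t)=\sum_{0\le i<P}\chi\big(t-(im+j-1)T\big),\qquad X=\sum_{j=1}^m\chi_j .$$

Starting from $t_1=0$, $s_1=(1-r^2)^{-1/2}$ and $R_1=1$, define

$$\begin{aligned}
&h_k=1/s_k, && \eta_k=\eta_*X(t_k)^2, && b_k=1-h_k^2-2\eta_kh_k,\\
&t_{k+1}=t_k+h_k, && X_{k+1}=\tfrac12\big(X(t_k)+X(t_{k+1})\big), && a_{k+1}=AX_{k+1},\\
&s_{k+1}=s_k+a_{k+1}, && R_{k+1}=\sqrt{b_k}\,R_k .
\end{aligned}$$

We have $1<s_k\le2k$, so $t_k\to\infty$. Also $h_{k+1}\le h_k\le2h_{k+1}$, $b_k\ge r^2/2$ and $R_2=r$. If $P<\infty$, then $s_k$ equals a constant $s_\infty$ as soon as $t_k\ge mPT$.

For $k\ge2$, put

$$\pi_{j,k}=\tfrac B2\big(\chi_j(t_{k-1})+\chi_j(t_k)\big),\qquad D_k=\frac{\eta_k-\eta_{k-1}}{h_{k-1}} .$$

The turns are separated by gaps of length at least $2$. So at most one $\pi_{j,k}$ is nonzero, and $\max_j\pi_{j,k}=BX_k$. From $X(t_{k-1})\le X_k+\delta/2$ and $X(t_{k-1})\le\min\{1,2X_k\}$ we obtain the first of the bounds

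$$\eta_{k-1}\le(1+\delta)\eta_*X_k,\qquad |D_k|\le2\delta\eta_*X_k. \tag{4.1}$$

The second follows from $|X'|\le\delta$.

**Lemma 4.2.**

*(a) There is $c_0>0$ such that $R_k\ge c_0\,s_k^{-\omega/(m-1)}$ whenever $P=\infty$ or $k\le s_\infty^2$.*

*(b) There is $T_*$ such that $R_{k'}\le R_k/2$ whenever $t_{k'}-t_k\ge T_*$. For $P=\infty$ one can take $T_*=T+1/\eta_*$.*

*(c) For every $S\ge1$ there is a finite $P$ with $S\le s_\infty\le2e^{A(mT+1)}S$.*

*Proof.* Suppose that $t_k\le mPT$. Since $\int_0^{t_k}X\ge(1-\delta)(t_k-T)$,

$$\log s_k\ge\sum_{i<k}\log(1+a_{i+1}h_i)\ge\frac A2\Big(\int_0^{t_k}X-\delta t_k\Big)\ge\frac A2\Big(\frac{t_k}2-T\Big). \tag{4.2}$$

(a) By (4.2), the sum of $h_i^2$ over the indices with $t_i\le mPT$ is at most $e^{AT/2}\sum_ih_ie^{-At_i/4}\le C/A$. If $P<\infty$ and $k\le s_\infty^2$, the other indices $i<k$ contribute at most $1$.

Next, $-\log b_i\le2\eta_ih_i+Ch_i^2$. By (4.1) and $A\le\delta$,

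$$\eta_ih_i\le(1+\delta)\frac{\eta_*}A\,a_{i+1}h_i\le(1+\delta)^2\frac{\eta_*}A\log\frac{s_{i+1}}{s_i}\le\frac\omega{m-1}\log\frac{s_{i+1}}{s_i}.$$

Summing over $i<k$ proves (a).

(b) Put $\tau=t_{k'}-t_k$. We have $\log(R_k^2/R_{k'}^2)\ge\sum_{k\le i<k'}(h_i^2+2\eta_ih_i)$. If $P<\infty$, this is at least $\tau/s_\infty$, so $T_*=2s_\infty$ works. If $P=\infty$, use $\int_{t_i}^{t_{i+1}}X^2\le h_iX(t_i)^2+\delta h_i^2$. The sum is then at least

$$2\eta_*\int_{t_k}^{t_{k'}}X^2\ge2\eta_*(1-\delta)(\tau-T),$$

which exceeds $\log4$ when $\tau\ge T+1/\eta_*$.

(c) For $P=0$ we have $s_\infty=s_1\le2$, and $s_\infty\to\infty$ as $P\to\infty$ by (4.2). The sequences for $P$ and $P+1$ agree up to the first index with $t_k\ge mPT$. The extra round multiplies $s_\infty$ by at most $e^{A(mT+1)}$. Take the least $P$ with $s_\infty\ge S$. ∎

### 4.2. The iterates

Let $N$ be the least even integer with $N\ge\max\{T_*,2\}$. We work in $\mathbb C^N$, regarded as a Euclidean space of dimension $n=2N$ with

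$$\langle y,y'\rangle=\frac1N\sum_{l=1}^N\operatorname{Re}(\bar y_ly_l').$$

Algebraic operations on vectors act componentwise. If all components of $z$ have modulus $R$, then $\|z\|=R$ and $\langle yz,y'z\rangle=R^2\langle y,y'\rangle$.

Let $x$ be the positive multiple of $(1+rl/N)_{l=1}^N$ for which

$$\langle x,1\rangle=\langle x,x\rangle=:M .$$

Its components lie in $[1-r,1+r]$, and their spacing lies in $[r/(2N),r/N]$.

For $0\le h\le h_1$ and $0\le\eta\le r^2/16$, define

$$o(h,\eta)=-\phi+\mathrm i\sqrt{x-\phi^2},\qquad \phi=\eta+\tfrac h2(1+x).$$

We have

$$x-\tfrac14h^2(1+x)^2\ge\tfrac14\big(r^2(1+x)^2-(1-x)^2\big)\ge r^2/2,$$

and the term $\eta$ increases $\phi^2$ by at most $3\eta$. So $\operatorname{Im}o\ge r/2$. Consequently, $o$ and its partial derivatives of orders one and two are bounded by $C$.

Put

$$o_k=o(h_k,\eta_k),\qquad \Lambda_k=1+h_ko_k,\qquad p_k=o_k\bar\Lambda_k=o_k+h_kx .$$

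Direct computation gives $|o_k|^2=x$ and $|\Lambda_k|^2=b_k$ in every component. It also gives

$$\|o_k\|^2=M,\qquad \|p_k\|^2=Mb_k,\qquad \langle x,o_k\rangle=-M(\eta_k+h_k),\qquad \langle x,p_k\rangle=-M\eta_k. \tag{4.3}$$

Define $z_1=(1,\dots,1)$ and $z_{k+1}=\Lambda_kz_k$. All components of $z_k$ have modulus $R_k$, and

$$z_{k+1}-z_k=h_ko_kz_k=\frac{h_k}{b_k}\,p_kz_{k+1}. \tag{4.4}$$

The intended directions are the following positive multiples of these steps:

$$w_k=\frac{s_k\,o_kz_k}{MR_k^2}=\frac{s_k\,p_kz_{k+1}}{MR_{k+1}^2}. \tag{4.5}$$

The spread of the components of $x$ keeps the path from returning close to itself.

**Lemma 4.3.** *If $k<k'$ and $\tau=t_{k'}-t_k$, then $\|z_{k'}-z_k\|\ge\frac r{400}R_k\min\{\tau,1\}$.*

*Proof.* The claim is clear if $R_{k'}\le R_k/2$. Otherwise, $\tau\le N$ by Lemma 4.2(b).

Regard $\varphi_i=\arg\Lambda_i\in(0,\pi)$ as a function of a real variable $x\in[1-r,1+r]$. Differentiating the identity $\sqrt{b_i}\cos\varphi_i=1-h_i\eta_i-\frac12h_i^2(1+x)$ gives

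$$\varphi_i'=\frac{h_i}{2\operatorname{Im}o_i}\in\Big[\frac{h_i}4,\frac{h_i}r\Big].$$

Thus $\Theta=\sum_{k\le i<k'}\varphi_i$ satisfies $\tau/4\le\Theta'\le\tau/r$.

Let $J=\lfloor N/\max\{\tau,2\}\rfloor$, so that $1\le J\le N/2$. For $l\le N/2$,

$$\frac r{32}\min\{\tau,1\}\le\Theta(x_{l+J})-\Theta(x_l)\le1 .$$

The components of $v=z_{k'}/z_k$ are $(R_{k'}/R_k)e^{\mathrm i\Theta(x_l)}$. Hence

$$|v_l-1|+|v_{l+J}-1|\ge|v_l-v_{l+J}|\ge\frac r{128}\min\{\tau,1\}.$$

Square this and sum over $l\le N/2$. Each index occurs at most twice, so $\|v-1\|\ge\frac r{128\sqrt8}\min\{\tau,1\}$. Finally, $\|z_{k'}-z_k\|=R_k\|v-1\|$. ∎

### 4.3. The gradients

For $k\ge2$, (4.5) gives

$$w_k-w_{k-1}=\frac{V_kz_k}{MR_k^2},\qquad V_k:=s_ko_k-s_{k-1}p_{k-1}=-x+E_k, \tag{4.6}$$

where $E_k=s_ko_k-s_{k-1}o_{k-1}$. Define

$$\pi_k^*=\frac{\langle V_k,p_{k-1}\rangle}{\|V_k\|^2},\qquad Y_k=p_{k-1}-\pi_k^*V_k,\qquad G_{j,k}=M\Big(-\frac{V_k}{\|V_k\|^2}+\frac{\pi_k^*-\pi_{j,k}}{\|Y_k\|^2}\,Y_k\Big).$$

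The gradient of $f_j$ at $z_k$ will be $G_{j,k}z_k$. Since $Y_k\perp V_k$ and $\langle Y_k,p_{k-1}\rangle=\|Y_k\|^2$, we have

$$\langle G_{j,k},V_k\rangle=-M,\qquad \langle G_{j,k},p_{k-1}\rangle=-M\pi_{j,k}. \tag{4.7}$$

**Lemma 4.4.** *If $A$ is small enough, these quantities are well defined, and for all $k\ge2$ and all $j$,*

$$\|G_{j,k}-x\|_\infty\le CA,\qquad \|G_{j,k+1}-G_{j,k}\|_\infty\le CAh_k,\qquad 0\le\pi_k^*\le BX_k .$$

*Proof.* Call a sequence $Z_k$ of scalars or vectors *slow* if $\|Z_k\|_\infty\le C$ and $\|Z_{k+1}-Z_k\|_\infty\le CAh_k$. Slowness is preserved by sums, products, inner products and a shift of the index by one. It is also preserved by reciprocals of scalars that are bounded away from zero.

The sequences $h_k,\eta_k,a_k,\pi_{j,k}$ are slow, and hence so are $o_k$ and $p_k$. The sequence $D_k$ is slow too, since it is the mean over $[t_{k-1},t_k]$ of the $CA$-Lipschitz function $(\eta_*X^2)'$.

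Let $o_k^h$ and $o_k^\eta$ be the means of $\partial_ho$ and $\partial_\eta o$ over the segment from $(h_{k-1},\eta_{k-1})$ to $(h_k,\eta_k)$. They are slow because the second derivatives of $o$ are bounded. Since $s_{k-1}(h_k-h_{k-1})=-a_kh_k$,

$$E_k=a_ko_k-a_kh_k\,o_k^h+D_k\,o_k^\eta .$$

Thus $E_k$ is slow, and $\|E_k\|_\infty\le CAX_k$ by (4.1).

From (4.3) we get

$$\begin{aligned}
\|s_ko_k\|^2&=Ms_k^2,\\
\|s_{k-1}p_{k-1}\|^2&=M(s_{k-1}^2-1-2\eta_{k-1}s_{k-1}),\\
\|V_k\|^2&=M(1+2a_k\eta_k+2D_k)+\|E_k\|^2=M+O(A).
\end{aligned}$$

Expanding $\|s_ko_k\|^2=\|s_{k-1}p_{k-1}+V_k\|^2$ now yields

$$\langle V_k,p_{k-1}\rangle=M(a_k+\eta_{k-1})+h_{k-1}\Big(M\big(\tfrac12a_k^2-a_k\eta_k-D_k\big)-\tfrac12\|E_k\|^2\Big).$$

Hence $\pi_k^*=a_k+\eta_{k-1}-h_{k-1}D_k+O(A^2X_k)$. By (4.1),

$$(A-2\delta\eta_*-CA^2)X_k\le\pi_k^*\le\big(A+(1+3\delta)\eta_*+CA^2\big)X_k .$$

Here $2\delta\eta_*\le A/3$. Also, since $m+3\le5(m-1)$,

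$$B-(1+3\delta)\eta_*\ge(1-5\delta)(m-1)\eta_*\ge(1+\delta)A .$$

So $0\le\pi_k^*\le BX_k$ when $A$ is small.

Finally, $\|Y_k\|^2=Mb_{k-1}-O(A^2)\ge r^2/4$. Therefore $G_{j,k}$ is well defined and slow. The bound $\|G_{j,k}-x\|_\infty\le CA$ follows from $V_k=-x+O(A)$, $\|V_k\|^2=M+O(A)$ and $\pi_k^*-\pi_{j,k}=O(A)$. ∎

### 4.4. The objectives

**Lemma 4.5.** *If $A$ is small enough, there are $f_1,\dots,f_m$ satisfying Assumption 1 with $\mu=1-36r$ and $L=1+36r$ such that*

$$\nabla f_j(z_1)=z_1-z_2,\qquad \nabla f_j(z_k)=G_{j,k}z_k\quad(k\ge2).$$

*Proof.* Fix $j$. We seek $f_j(z)=\frac12\langle xz,z\rangle+\xi(z)$. The gradient of $\xi$ at $z_k$ must then be

$$\zeta_1=(1-\Lambda_1-x)z_1,\qquad \zeta_k=(G_{j,k}-x)z_k\quad(k\ge2).$$

We have $\|\zeta_1\|\le2r$. For $k\ge2$, Lemma 4.4 and (4.4) give

$$\|\zeta_k\|\le CAR_k,\qquad \|\zeta_{k+1}-\zeta_k\|\le CAh_kR_k. \tag{4.8}$$

We prescribe the values of $\xi$ at the iterates by

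$$\xi_1=0,\qquad \xi_k=-\sum_{i\ge k}\langle\zeta_{i+1},z_{i+1}-z_i\rangle\quad(k\ge2).$$

By (4.3), (4.4) and (4.7), the $i$th term of the sum equals

$$MR_i^2h_i(\eta_i-\pi_{j,i+1})=MR_i^2\big(I(t_{i+1})-I(t_i)\big)+O(Ah_i^2R_i^2),$$

where $I(t)=\int_0^t(\eta_*X^2-B\chi_j)$.

The choice of $B$ makes $I$ vanish at the end of every round. So $|I|\le BT\le CA$, *uniformly in $m$*. Since $R_i$ decreases to zero, Abel summation shows that the first parts form a convergent series of modulus at most $CAR_k^2$. The same bound holds for the second parts, because $h_i^2R_i^2\le R_i^2-R_{i+1}^2$. Thus

$$|\xi_k|\le CAR_k^2\qquad(k\ge2). \tag{4.9}$$

We now verify (2.2). Let $2\le k<k'$ and $\tau=t_{k'}-t_k$. By (4.8),

$$\|\zeta_{k'}-\zeta_k\|\le CAR_k\min\{\tau,1\}.$$

Next, consider

$$\xi_{k'}-\xi_k-\langle\zeta_k,z_{k'}-z_k\rangle=\sum_{k\le i<k'}\langle\zeta_{i+1}-\zeta_k,z_{i+1}-z_i\rangle .$$

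The right side has modulus at most $CAR_k^2\tau^2$ by (4.4) and (4.8). The left side has modulus at most $CAR_k^2$ by (4.8) and (4.9). By Lemma 4.3, these pairs satisfy (2.2) with $\vartheta=CA$. Take $A$ so small that $CA\le r$ in all of the above estimates.

For a pair $z_1,z_{k'}$ we have $\|z_1-z_{k'}\|\ge1-r$, $\|\zeta_1\|\le2r$, $\|\zeta_{k'}\|\le r$ and $|\xi_{k'}|\le r$. So all pairs satisfy (2.2) with $\vartheta=5r$.

Lemma 2.3 provides $\xi$ with $35r$-Lipschitz gradient. The quadratic part of $f_j$ has eigenvalues in $[1-r,1+r]$, which gives the stated $\mu$ and $L$. ∎

*Proof of Theorem 4.1.* Take the objectives of Lemma 4.5. We first show that all three methods, started at $z_1$, generate the sequence $\{z_k\}$.

All gradients at $z_1$ coincide, so $u_1=h_1o_1z_1$. Hence $u_1/U_1=w_1$ and $\Gamma=\|u_1\|\le2$.

Let $k\ge2$ and $v=w_k-w_{k-1}$. By (4.5)–(4.7),

$$\langle\nabla f_j(z_k),v\rangle=-1,\qquad \langle\nabla f_j(z_k),w_{k-1}\rangle=-s_{k-1}\pi_{j,k}. \tag{4.10}$$

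So all gradients lie in a hyperplane whose point of least norm is

$$-\frac v{\|v\|^2}=-\frac{MV_kz_k}{\|V_k\|^2}.$$

This point lies in the convex hull of the gradients. Indeed, $G_{j,k}$ is affine in $\pi_{j,k}$, and

$$\min_j\pi_{j,k}=0\le\pi_k^*\le BX_k=\max_j\pi_{j,k}.$$

By Lemma 2.2, $u_k/U_k=v$. From (4.10) we also get $\psi(z_k,w_{k-1})=0$ and $\psi(z_k,w_k)=-1$.

Suppose that a method is at $z_{k-1}$ with $d_{k-1}=U_{k-1}w_{k-1}$. Its unique exact step leads to $z_k$. There $\ell_k=1$, and all three parameters (1.2) equal $U_k/U_{k-1}$. Thus $d_k=u_k+U_kw_{k-1}=U_kw_k$, and the induction continues.

For $k\ge2$ we have $\|u_k\|=MR_k/\|V_k\|\ge R_k/2$. Therefore

$$\|u_k\|\ge\Gamma R_k/4\qquad\text{for all } k\ge1 .$$

For (b), take $P=\infty$ and apply Lemma 4.2(a) with $s_k\le2k$. By Lemma 4.2(b), the dimension is at most $2(T+m/A+2)$.

For (a), choose $P$ by Lemma 4.2(c) with $S=\sqrt K$. For $k\le K$, Lemma 4.2(a) gives

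$$R_k\ge c_0\big(2e^{A(mT+1)}\sqrt K\big)^{-\omega/(m-1)}.$$

Since $(mT+1)/(m-1)\le2T+1$, the claim follows with a constant independent of $m$. ∎

### 4.5. Consequences

Fix one of the three methods with exact line search. Count the iterates that precede the first one with $\|u_k\|\le\varepsilon\Gamma$. Let $\mathcal K(m,\kappa,\varepsilon)$ be the supremum of this number over all dimensions, all problems satisfying Assumption 1 with $L/\mu\le\kappa$, and all starting points.

**Corollary 4.6.** *Let $m\ge2$, $\kappa>1$, $\omega>1$, $0<\varepsilon<1$ and $\theta=\kappa\min\{\kappa,2\}$. With $c=c(\kappa,\omega)$ as in Theorem 4.1,*

$$\Big(\frac c\varepsilon\Big)^{2(m-1)/\omega}-1\ \le\ \mathcal K(m,\kappa,\varepsilon)\ \le\ \Big(\frac\kappa{\varepsilon^2}\Big)^{m\theta-1}.$$

*Consequently,*

$$2(m-1)\le\liminf_{\varepsilon\to0}\frac{\log\mathcal K}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log\mathcal K}{\log(1/\varepsilon)}\le2(m\theta-1),$$

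*and the two bounds meet as $\kappa\downarrow1$. For fixed $\kappa$ and $\varepsilon<c$, we have $\log\mathcal K=\Theta(m)$ as $m\to\infty$.*

*Proof.* Apply Theorems 3.4 and 4.1(a). For the bound on the lower limit, let $\omega\downarrow1$. ∎

**Remark 4.7.**

- An exact step satisfies $q\ge\mu tW$, in the notation of Lemma 3.3. By (3.4), it then satisfies (2.1) whenever $\rho\le\mu/(2L)$. Since our examples have $L/\mu$ arbitrarily close to $1$, they are also strong Wolfe runs for any prescribed $\rho<1/2$.
- In case (E), (3.4) gives $\sum_k\psi^2(z_k,d_k)/\|d_k\|^2\le\kappa\Gamma^2$. The estimate (1.4) would then imply $\log\mathcal K\le C\kappa/\varepsilon^2$ for all $m$, contrary to Corollary 4.6. The derivation in [12] omits the powers of $3/2$ that arise when its inequality (3.12) is iterated.
- In our examples $z_k\to0$ and $\nabla f_j(z_k)\to0$, so all objectives have the same minimizer. The slowdown does not require any conflict between them at the solution.

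## 5. Closing Remarks

On smooth strongly convex problems with exact line search, the worst-case complexity of DFR, DCD and DDY is polynomial in $1/\varepsilon$. For each fixed $\kappa>1$, its degree grows linearly with the number of objectives, and the degree tends to $2(m-1)$ as $\kappa\downarrow1$. On the same problems, steepest descent needs $O(\kappa\log(\kappa/\varepsilon))$ iterations for every $m$. The sufficient descent condition holds with equality along our examples, so it does not prevent this gap.

The exact exponent for a fixed $\kappa>1$ remains open. The lower bound also has limits: it uses exact steps and nonquadratic objectives, and its constant is very small. It is a worst-case statement and does not predict the behavior of a particular inexact line search.
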